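# Spurious Minima of the MUSIC Objective for Multidimensional Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang estimate the means of a $k$-component Gaussian mixture in $\mathbb R^d$ by gradient descent on a MUSIC-type objective built from random frequency vectors. We ask whether the frequency distribution can be chosen so that, wherever the means lie, they are the only local minimizers of the population objective.

Among nondegenerate frequency distributions, this is possible exactly when $d=1$ or $k\le3$. In these cases Gaussian frequencies work at every separation, and on the line so do finitely many binomially weighted frequencies. For $d\ge2$ and $k\ge4$, every nondegenerate distribution has spurious minima on an open set of configurations.

For Gaussian frequencies of bandwidth $h$, we then locate the separation $\Delta$ above which spurious minima disappear in all dimensions: it is $h^2\Delta^2=k+o(1)$. Finally, we show that spurious minima can defeat the algorithm. If the means form a regular simplex with $1\le\Delta\le c\sqrt d$, gradient descent started at any of the observations approaches the centroid, even with $e^{cd}$ observations.

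**Keywords:** Gaussian mixture models; MUSIC; optimization landscape; Fourier methods; mean estimation.

## 1 Introduction

A Gaussian mixture model (GMM) describes a population made of several normally distributed groups. If the groups share a known covariance, whitening reduces the model to
$$x_j\sim\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d),\qquad j=1,\dots,n.$$
Up to a known factor, its characteristic function is a sum of $k$ complex exponentials. Liu and Zhang [1] use this to adapt the MUSIC method [2] to mean estimation. They estimate a signal subspace and minimize the distance from a steering vector to it by gradient descent started at the observations. Their guarantee needs an observation in a small ball around a mean, which can take $\exp\{\Theta(d\log d)\}$ samples. It does not describe the dynamics outside these balls.

The closest landscape results assume separation. Fannjiang, Li and Liao [3] and Fannjiang and Li [4] show that, for well-separated sources, thresholding the MUSIC function isolates a good basin around each source. Other local minima may remain above the threshold, and the choice of the frequency measure is explicitly set aside in [4]. For the analogous objective in tensor decomposition, Kileel, Klock and Pereira [5] exclude spurious optimizers under incoherence conditions.

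Other functions attached to a GMM have been studied more fully. The population likelihood has bad local maxima already for three components on a line [6], and the role of $\sqrt d$ separation for gradient EM is examined in [7]. The density of three isotropic Gaussians in the plane can have a fourth mode [8]. Edelsbrunner, Fasy and Rote [9] analyze such "ghost" modes for the regular simplex. We borrow their term and their test configuration.

### 1.1 Problem Setting

The means are distinct, $\Delta=\min_{i\ne j}|\mu_i-\mu_j|$, and $w_{\min}=\min_iw_i>0$. Given frequencies $t_1,\dots,t_L$ and translations $v_0=0,v_1,\dots,v_M$, the method of [1] forms the matrix with entries $\hat y_n(t_l+v_m)$, where
$$\hat y_n(t)=e^{|t|^2/2}\,\frac1n\sum_{j=1}^n e^{\iota\langle x_j,t\rangle}.$$
Let $\hat U_1$ be its leading $k$-dimensional left singular subspace and let $\mathbf a_L(x)=(e^{\iota\langle x,t_l\rangle})_{l\le L}$. The normalized empirical objective is
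$$\hat F(x)=L^{-1}\operatorname{dist}(\mathbf a_L(x),\hat U_1)^2 .$$
Algorithm 2 of [1] runs $x\leftarrow x-\gamma\nabla\hat F(x)$ from the observations, in increasing order of $\hat F$.

A **design** is a probability measure $\mathcal D$ on $\mathbb R^d$ with finite sixth moment. Put $\mathbf a(x)=e^{\iota\langle x,\cdot\rangle}\in L^2(\mathcal D)$ and $U_1=\operatorname{span}\{\mathbf a(\mu_i)\}_{i\le k}$. The **population objective** and the **score** are
$$F(x)=\operatorname{dist}(\mathbf a(x),U_1)^2,\qquad s(x)=1-F(x).$$
For $\mathcal D=L^{-1}\sum_l\delta_{t_l}$, the function $F$ is $J^2/L$ in the notation of [1]. For the **Gaussian design** $\mathcal N(0,h^2I_d)$,
$$s(x)=\kappa(x)^{\mathrm T}K^{-1}\kappa(x),\qquad \kappa_i(x)=e^{-h^2|x-\mu_i|^2/2},\quad K_{ij}=\kappa_i(\mu_j).\tag{1}$$
In this case $F$ is also the posterior variance of noiseless Gaussian process regression with a Gaussian kernel and nodes $\mu_i$.

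A **ghost** is a local minimizer of $F$ that is not a mean. We call $F$ **benign** if its Hessian has a negative eigenvalue at every critical point other than the means. A benign objective has no ghosts. Our question is:

*For which $d$ and $k$ is there a design under which no configuration of means has a ghost?*

### 1.2 Our Contributions

Our main contribution is the answer: $d=1$ or $k\le3$. The positive part (Theorems 2.2 and 2.3) requires no separation. The negative part (Theorem 2.4) covers every design with a density and almost every set of $L\ge d+k$ frequencies.

We next find the separation threshold for the Gaussian design, up to an additive $o(1)$ in $h^2\Delta^2$ (Theorem 2.5). The regular simplex is asymptotically the worst configuration.

Finally, we treat the empirical objective. Benign landscapes persist (Theorem 3.2), but a single ghost can attract all the observations (Theorem 3.3). For Gaussian frequencies, an exponential sample requirement is therefore a property of the algorithm of [1] and not only of its analysis.

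### 1.3 Paper Organization and Notations

Section 2 concerns the population objective and Section 3 the empirical one. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\iota=\sqrt{-1}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. Throughout,
$$\Psi(a)=e^a-1-a .$$
This function is convex and nonnegative, with $\Psi(0)=0$.

## 2 The Population Landscape

### 2.1 Case 1: $d=1$ or $k\le3$

The objective commutes with translations, so any critical point can be moved to the origin. For the Gaussian design, rescaling also allows us to take $h=1$.

**Lemma 2.1.** *Consider the Gaussian design with $h=1$. Suppose the origin is a critical point of $F$ and is not a mean. Put $G=(e^{\langle\mu_i,\mu_j\rangle})_{ij}$, $\lambda=G^{-1}\mathbf 1/s(0)$ and $\theta=1/s(0)-1$. Then $\theta>0$ and*
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\mu_j=0,\qquad\sum_j\lambda_j\Psi(\langle\mu_i,\mu_j\rangle)=\theta\quad(1\le i\le k).\tag{2}$$
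*If also $\nabla^2F(0)\succeq0$, then for every $\xi\in\mathbb R^k$, with $v=\sum_j\xi_j\mu_j$,*
$$\theta|v|^2+\theta\Big(\sum_j\xi_j\Big)^2+(1+\theta)\sum_j\lambda_j\langle\mu_j,v\rangle^2\le\sum_{i,j}\xi_i\xi_j\Psi(\langle\mu_i,\mu_j\rangle).\tag{3}$$

The $\lambda_j$ are barycentric coordinates of the critical point. The main difficulty is that they can be negative, which does not happen at critical points of a mixture density.

**Theorem 2.2 (No ghosts at any separation).** *For the Gaussian design with any $h>0$ and in any dimension, $F$ is benign if $k\le3$ or if the means are collinear.*

On the line, the absence of Gaussian ghosts can also be deduced from the Karlin–McGregor formula [10] and the log-concavity of Dirichlet heat kernels on convex domains [11]. Our argument is different, and it extends to a finite design.

**Theorem 2.3 (Binomial weights).** *Let $d=1$, $\tau>0$ and $\mathcal D=2^{-N}\sum_{l=0}^N\binom Nl\delta_{l\tau}$. Regard $F$ as a function on the circle $\mathbb R/(2\pi/\tau)\mathbb Z$. For $2\le k\le N$ and any $k$ distinct means on this circle, $F$ is benign. In particular, the only critical point between two consecutive means is a nondegenerate maximum.*

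This design amounts to multiplying the $l$-th row of the data matrix and of the steering vector by $\binom Nl^{1/2}$. It is classical that binomial weights remove the sidelobes of a single source [12]. Theorem 2.3 shows that they remove all spurious MUSIC minima, however the sources are clustered. It also shows that the objective of [5] for binary forms has no spurious local maximizers in this range of ranks, with no incoherence assumption.

### 2.2 Case 2: $d\ge2$ and $k\ge4$

Call a design **nondegenerate** if its support has at least $d+k$ points and the $d+4$ monomials
$$1,\ t^{(1)},\dots,t^{(d)},\ (t^{(1)})^2,\ t^{(1)}t^{(2)},\ (t^{(2)})^2$$
in the coordinates of $t$ are linearly independent on that support. Every design with a density is nondegenerate. So is almost every set of $L\ge d+k$ frequencies, with any positive weights. This is the same range of $L$ as in the local coercivity result of [1].

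**Theorem 2.4 (Every design has ghosts).** *Let $d\ge2$ and $k\ge4$, let $\mathcal D$ be nondegenerate, and let $\Theta$ be any open ball. There are a compact box $B\subset\Theta$ and a nonempty open set of configurations in $\Theta^k$ for which*
$$0<\min_BF<\min_{\partial B}F.$$
*In particular, $B$ contains a ghost and no mean.*

The proof uses an anisotropic form of the flat limit of kernel interpolation [13]. Four means are placed on one branch of a small, thin hyperbola. The objective then has a narrow valley along both branches, and the ghost lies on the empty one. The strict inequalities survive small uniform perturbations of $F$, so a consistent estimate of $F$ inherits a spurious minimum.

### 2.3 The Separation Threshold

**Theorem 2.5.** *Consider the Gaussian design.*

*(a) Let the means be the vertices of a regular simplex in $\mathbb R^{k-1}$, and put $r^2=h^2\Delta^2/2$. The centroid is a ghost with positive definite Hessian if and only if*
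$$\frac1{r^2}-\frac1{e^{r^2}-1}>\frac2k.\tag{4}$$
*For large $k$, this holds whenever $0<h^2\Delta^2\le k-1/k$.*

*(b) There are absolute constants $k_0,C$ such that, for $k\ge k_0$, every $d$ and every configuration, $F$ is benign whenever*
$$h^2\Delta^2\ge k+C\,\frac{\log k}{k}.$$

Part (b) bounds the trace of the Hessian, as Zickert and Yarman [14] do to locate the modes of a mixture density. Here the matrix $K^{-1}$ in (1) must also be controlled, and an entropy estimate identifies the additive constant.

## 3 Mean Estimation from Sample Initializations

In this section $t_1,\dots,t_L,v_1,\dots,v_M$ are i.i.d. $\mathcal N(0,h^2I_d)$ and independent of the data, and $F$ is the objective of the Gaussian design. We assume $h^2\le\min\{1/d,1/8\}$. This keeps $|t_l|$ of order at most one, as in the experiments of [1]. Larger frequencies are costly, because the variance of $\hat y_n(t)$ grows like $e^{|t|^2}/n$.

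**Proposition 3.1.** *Let the means lie in a closed ball $\Theta$ of radius $R/h$ with $R\ge1$. Let $\sigma_K$ be the least eigenvalue of $K$, and let $\eta,\delta\in(0,1)$. If*
$$\min\{L,M,n\}\ge\Big(\frac{CkdR}{w_{\min}\sigma_K\eta\delta}\Big)^C,$$
*then, with probability at least $1-\delta$,*
$$\sup_\Theta h^{-j}\|\nabla^j(\hat F-F)\|\le\eta,\qquad j=0,1,2.$$

**Theorem 3.2 (Benign empirical landscape).** *Assume the hypotheses of Theorem 2.2 or of Theorem 2.5(b). Let $\Theta$ be a closed ball with the means in its interior. With probability tending to one as $\min\{L,M,n\}\to\infty$, the function $\hat F$ has exactly $k$ critical points in $\Theta$ with positive semidefinite Hessian. They are local minimizers, and they converge in probability to the $k$ means.*

**Theorem 3.3 (A ghost attracts every observation).** *There are absolute constants $c,C$ with the following property. Let $d\ge C$ and $k=d+1$. Let the weights be equal, and let the means form a regular simplex. Suppose that*
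$$1\le\Delta\le c\sqrt d,\qquad d^{-1}\le h\le d^{-1/2},\qquad0<\gamma\le c/h^2,$$
$$L,M\ge d^C,\qquad d^C\le n\le e^{cd}.$$
*Then, with probability at least $1-1/d$, the following holds for all $n$ observations simultaneously: every limit point of gradient descent on $\hat F$ started at the observation lies within $1/d$ of the centroid.*

**Remark 3.4.** Every mean is at distance at least $\Delta/2$ from the centroid, so no ranking of the observations recovers any mean. Yet for $\Delta\asymp\sqrt d$ this mixture can be learned from polynomially many samples by spectral clustering [15]. The theorem is proved for Gaussian frequencies and large $d$. It does not conflict with the experiments of [1], which have $k\le6$.

## A Proofs of Propositions and Theorems

### A.1 Proof of Lemma 2.1

By (1), $s(x)=e^{-|x|^2}u(x)^{\mathrm T}G^{-1}u(x)$ with $u_j(x)=e^{\langle\mu_j,x\rangle}$. Hence $s_0:=s(0)=\mathbf 1^{\mathrm T}G^{-1}\mathbf 1>0$. Distinct exponentials are linearly independent, so $s_0<1$.

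We have $\sum_j\lambda_j=1$, $\nabla s(0)=2s_0\sum_j\lambda_j\mu_j$ and $G\lambda=(1+\theta)\mathbf 1$. These identities give (2).

With $z_j=\langle\mu_j,v\rangle$,
$$\tfrac12\partial_v^2s(0)=z^{\mathrm T}G^{-1}z+s_0\Big(\sum_j\lambda_jz_j^2-|v|^2\Big).\tag{5}$$
Put $\xi'=\xi-(\sum_j\xi_j)\lambda$. Then $z^{\mathrm T}\xi'=|v|^2$ and
$$\xi'^{\mathrm T}G\xi'=|v|^2+\sum_{i,j}\xi_i\xi_j\Psi(\langle\mu_i,\mu_j\rangle)-\theta\Big(\sum_j\xi_j\Big)^2 .$$
Insert the bound $z^{\mathrm T}G^{-1}z\ge2s_0z^{\mathrm T}\xi'-s_0^2\,\xi'^{\mathrm T}G\xi'$ into (5). Since $\partial_v^2s(0)\le0$, dividing by $s_0^2$ gives (3). ∎

### A.2 Proof of Theorem 2.2

If $F$ is not benign, then (2) and (3) hold after translation and rescaling. We derive a contradiction.

**Step 1 (A division estimate).** Suppose $\mu_j=(p_j,q_j)$ in orthonormal coordinates of a plane through the origin, with all $p_j\ne0$. If $d=1$, take $q_j=0$. For every $\xi$,
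$$\sum_{i,j}\xi_i\xi_j\Psi(\langle\mu_i,\mu_j\rangle)=\sum_{\alpha+\beta\ge2}\frac{\big(\sum_j\xi_jp_j^\alpha q_j^\beta\big)^2}{\alpha!\,\beta!}.$$
For $\xi=\lambda$ this series equals $\theta$, by (2).

Now take $\xi_j=\lambda_j/p_j$. A term with $\alpha\ge1$ vanishes if $\alpha+\beta=2$, because $\sum_j\lambda_j\mu_j=0$. Otherwise it is at most the term $(\alpha-1,\beta)$ of the series for $\lambda$. Therefore
$$\sum_{i,j}\xi_i\xi_j\Psi(\langle\mu_i,\mu_j\rangle)\le\theta+\sum_{i,j}\xi_i\xi_j\Psi(q_iq_j).\tag{6}$$
Whenever coordinates $p_j$ have been chosen, we write
$$\varphi(t)=\sum_j\lambda_j\Psi(tp_j)=\sum_j\lambda_je^{tp_j}-1,\qquad S=\varphi''(0)=\sum_j\lambda_jp_j^2 .$$
Note that $\varphi(0)=\varphi'(0)=0$.

**Step 2 (Collinear means).** By (2), the line of the means passes through the origin. So we may take $q_j=0$, with the $p_j$ distinct and nonzero. Then $\varphi(p_j)=\theta>0$ for all $j$.

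Rolle's theorem gives a zero of $\varphi'$ in each of the $k-1$ gaps between the $p_j$. By Lemma B.1(i), these zeros are simple and there are no others. Thus $0$ lies in a gap and is the only critical point of $\varphi$ there. Since $\varphi(0)<\theta$, it is a minimum, and so $S>0$.

For $\xi_j=\lambda_j/p_j$ we have $|v|=1$. Then (3) and (6) give $\theta+(1+\theta)S\le\theta$, a contradiction.

**Step 3 (Two sign patterns for $k\le3$).** Suppose all $\lambda_j\ge0$. Choose $i$ with $\lambda_i\ge1/3$ and put $a=|\mu_i|^2>0$. By (2), $\theta\ge\Psi(a)/3$. Taking $\xi$ to be the $i$-th unit vector in (3) gives $(a+1)\Psi(a)+a^2\le3\Psi(a)$. This is false, because
$$a\Psi(a)+a^2-2\Psi(a)=\sum_{m\ge3}\frac{(m-2)a^m}{m!}>0 .$$

Suppose instead that only one coefficient, say $\lambda_1$, is positive. By (2), $\mu_1$ is a convex combination of $0$ and the other means, with weights $1/\lambda_1$ and $|\lambda_j|/\lambda_1$. Convexity of $\Psi$ then gives $\sum_j\lambda_j\Psi(\langle\mu_1,\mu_j\rangle)\le0$, contrary to $\theta>0$.

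**Step 4 (Geometry of the remaining pattern).** It remains to treat $k=3$ and $\lambda_1,\lambda_2>0>\lambda_3$. By (2), the means lie in a plane through the origin. Choose coordinates and labels so that
$$p_3>0=q_3,\qquad p_1\le p_2,\qquad\zeta:=\lambda_2q_2=-\lambda_1q_1\ge0 .$$
Equation (2) with $i=3$ reads $\varphi(p_3)=\theta$. For $i=1,2$ it reads
$$\theta=\varphi(p_i)+\sum_{j\le2}\lambda_je^{p_ip_j}(e^{q_iq_j}-1).$$
Suppose $p_i^2\ge p_1p_2$. Since $q_1q_2\le0$ and $\lambda_1q_1+\lambda_2q_2=0$, the last sum is at least $e^{p_i^2}\sum_{j\le2}\lambda_j\Psi(q_iq_j)$. Hence
$$\theta\ge\varphi(p_i)+\lambda_i\Psi(q_i^2)\qquad\text{if }i\le2\text{ and }p_i^2\ge p_1p_2.\tag{7}$$

We claim that $p_1<0<p_2\le p_3$.

- Since $\lambda_1p_1+\lambda_2p_2=|\lambda_3|p_3>0$, we have $p_2>0$. So (7) gives $\varphi(p_2)\le\varphi(p_3)$.
- Suppose $p_2>p_3$. Then $\varphi(t)\to\infty$ as $t\to\infty$, while $\varphi(0)<\varphi(p_3)$ and $\varphi(p_2)\le\varphi(p_3)$. So $\varphi'$ has two positive zeros in addition to $0$, contrary to Lemma B.1(i).
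- Suppose $p_1\ge0$. Convexity gives $\Psi(p_3p_j)\le(p_j/p_3)\Psi(p_3^2)$ for $j\le2$. Hence $\varphi(p_3)\le0$, which is false.

This proves the claim.

Now consider
$$e^{-tp_2}\varphi'(t)=\lambda_2p_2-\lambda_1|p_1|e^{t(p_1-p_2)}-|\lambda_3|p_3e^{t(p_3-p_2)}.$$
This function is concave and vanishes at $0$. It is positive somewhere in $(0,p_3)$, because $\varphi(p_3)>0$. So its derivative at $0$, which equals $S$, is positive. It is also negative for $t<0$, and it changes sign at most once for $t>0$. It follows that $\varphi\ge0$ on $(-\infty,p_3]$. With (7), we obtain
$$S>0,\qquad\lambda_i\Psi(q_i^2)\le\theta\quad(i=1,2).\tag{8}$$

**Step 5 (A direction of negative curvature).** Put $\ell=p_2-p_1$, $\omega_1=p_2/\ell$ and $\omega_2=|p_1|/\ell$. By (2),
$$\lambda_1\ell(p_3-p_1)=\sum_j\lambda_j(p_j-p_2)(p_j-p_3)=S+p_2p_3,$$
$$\lambda_2\ell\ge\sum_j\lambda_j(p_j-p_1)=|p_1|.$$
Since $p_3/(p_3-p_1)\ge\omega_1$ and $\omega_2<1$, these give $\omega_i^2\le\lambda_i$ for $i=1,2$.

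Take $\xi_j=\lambda_j/p_j$. Then $v=(1,b)$ with $b=\zeta\ell/(|p_1|p_2)\ge0$, and $\xi_iq_i=b\omega_i$ for $i=1,2$. With $T=\lambda_1q_1^2+\lambda_2q_2^2$,
$$\sum_j\lambda_j\langle\mu_j,v\rangle^2=S+2b\zeta\ell+b^2T>b^2T .$$
So the left side of (3) is strictly larger than $\theta+b^2(\theta+T)$.

For the right side, note that $\xi_1\xi_2<0$, that $q_3=0$, and that $\Psi(a)\le a\,(a/2+\Psi(a)/3)$ for $a\ge0$. By (6) and (8), the right side is at most
$$\theta+\sum_{i\le2}\xi_i^2\Psi(q_i^2)\le\theta+b^2\sum_{i\le2}\lambda_i\Big(\frac{q_i^2}2+\frac{\Psi(q_i^2)}3\Big)\le\theta+b^2\Big(\frac T2+\frac{2\theta}3\Big).$$
This contradicts (3). ∎

### A.3 Proof of Theorem 2.3

**Step 1 (A polynomial model).** Shifting all frequencies does not change $F$. So we center them and rescale to $\tau=2$, which gives $\langle\mathbf a(x),\mathbf a(y)\rangle=\cos^N(x-y)$.

Equip the real polynomials of degree at most $N$ with the inner product in which the monomials are orthogonal and $\|t^m\|^2=\binom Nm^{-1}$. The polynomials $e_x(t)=(\cos x+t\sin x)^N$ have the same inner products as the $\mathbf a(x)$. Moreover $\langle f,e_x\rangle=\cos^Nx\,f(\tan x)$, which at $x=\pi/2$ means the coefficient of $t^N$ in $f$. Let $P$ be the projection onto $V=\{e_{\mu_1},\dots,e_{\mu_k}\}^\perp$. Then $F(x)=\|Pe_x\|^2$.

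Let $0$ be a critical point that is not a mean, and put $g=P1$ and $f=P(Nt)$. Any $N+1$ distinct $e_x$ are linearly independent, so $g(0)=\|g\|^2=F(0)>0$. Differentiating $e_x$ at $0$ gives
$$0=\tfrac12F'(0)=g'(0)=f(0),\qquad\tfrac12F''(0)=\|f\|^2-Ng(0)+g''(0).$$

**Step 2 (Division).** The polynomial $f/t$ lies in $V$. Since $\binom Nm\le N\binom N{m-1}$, we have $\|f/t\|^2\le N\|f\|^2$. Hence
$$\|f\|^2=f'(0)=\langle f/t,g\rangle\le\|f\|\sqrt{Ng(0)}.$$
Therefore $F''(0)\le2g''(0)$.

**Step 3 (Counting zeros).** Write $g=1-\sum_jc_je_{\mu_j}$. At least two $c_j$ are nonzero. Indeed, if $g=1-c_je_{\mu_j}$, then $g'(0)=0$ and $g\perp e_{\mu_j}$ force $c_j=0$, whereas $1\notin V$ for $k\ge2$. By Lemma B.1(ii),
$$g'(t)=-N\sum_jc_j\sin\mu_j\,(\cos\mu_j+t\sin\mu_j)^{N-1}$$
has at most $k$ real zeros with multiplicity. Here $\infty$ counts as a zero if $\deg g'<N-1$.

Suppose $g''(0)\ge0$. Let $k'\ge1$ be the number of finite values $\tan\mu_j$. These are zeros of $g$, so each of the $k'-1$ gaps between them contains a zero of $g'$.

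- If $0$ lies in a gap, then $g'$ is positive somewhere in that gap to the left of $0$ and negative somewhere to the right. As $g''(0)\ge0$, the gap contains at least three zeros with multiplicity.
- Otherwise, say $0$ lies to the right of the largest of these zeros, $z$. Then $g'$ is positive somewhere in $(z,0)$. As $g''(0)\ge0$, it has at least two zeros in $(z,0]$ with multiplicity.

In both cases $g'$ has at least $k'+1$ finite zeros. Either $k'=k$, or $k'=k-1$ and $\deg g<N$, which adds a zero at infinity. We obtain $k+1$ zeros, a contradiction. Hence $F''(0)<0$. ∎

### A.4 Proof of Theorem 2.4

**Step 1 (The configuration).** Center $\Theta$ at the origin. For $z=(x,y,z_3,\dots,z_d)$ put $\Lambda z=(\epsilon^3x,\epsilon^4y,\epsilon^8z_3,\dots,\epsilon^8z_d)$. By the moment assumption, Taylor's formula holds in $L^2(\mathcal D)$, uniformly for bounded $z$:
$$\mathbf a(\Lambda z)=b_0+\epsilon^3x\,b_x+\epsilon^4y\,b_y+\epsilon^6x^2b_{xx}+\epsilon^7xy\,b_{xy}+\epsilon^8\Big(y^2b_{yy}+\sum_{i\ge3}z_ib_i\Big)+O(\epsilon^9).$$
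The $d+4$ vectors $b_\bullet$ are nonzero multiples of the monomials in the definition of nondegeneracy, so they are linearly independent.

For $d+k$ distinct support points $t_l$, the functions $\mu\mapsto e^{\iota\langle\mu,t_l\rangle}$ are linearly independent on $\Theta$. So $\{\mathbf a(\mu):\mu\in\Theta\}$ spans a space of dimension at least $d+k$. We can therefore fix $\mu_5,\dots,\mu_k\in\Theta$ whose steering vectors, together with the $b_\bullet$, are linearly independent. For $j=1,\dots,4$ put
$$\mu_j=\Lambda(j,1/j,0,\dots,0).$$

**Step 2 (Two-sided bounds).** On the hyperbola $xy=1$, multiplication by $x$ maps $\operatorname{span}\{1,x,y,x^2\}$ onto the polynomials of degree at most three. So this space has a Lagrange basis $\ell_1,\dots,\ell_4$ at the points $(j,1/j)$.

Inverting the same interpolation matrix shows that $U_1$ contains $b_0,b_x,b_y,b_{xx}$ up to errors $O(\epsilon)$. Hence $U_1$ has dimension $k$ for small $\epsilon$, and as $\epsilon\to0$ it converges to
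$$U_*=\operatorname{span}\{b_0,b_x,b_y,b_{xx},\mathbf a(\mu_5),\dots,\mathbf a(\mu_k)\}.$$
With $q=y^2-\sum_j\ell_j/j^2$, we have
$$\mathbf a(\Lambda z)-\sum_{j\le4}\ell_j(z)\mathbf a(\mu_j)=\epsilon^7(xy-1)b_{xy}+\epsilon^8\Big(q\,b_{yy}+\sum_{i\ge3}z_ib_i\Big)+O(\epsilon^9).$$
The vectors $b_{xy},b_{yy},b_i$ are independent modulo $U_*$. So for small $\epsilon$,
$$c_*H_\epsilon(z)-O(\epsilon)\le\epsilon^{-8}\sqrt{F(\Lambda z)}\le C_*H_\epsilon(z)+O(\epsilon),\tag{9}$$
where
$$H_\epsilon(z)=\frac{|xy-1|}{\epsilon}+|q(x,y)|+\sum_{i\ge3}|z_i| .$$
The constants $c_*,C_*>0$ do not depend on $z$ or $\epsilon$, and the error terms are uniform on bounded sets.

**Step 3 (The empty branch).** The function $x^2q(x,1/x)$ is a polynomial of degree at most four. It has constant term $1$ and vanishes at $1,2,3,4$. Hence
$$q(x,1/x)=x^{-2}\prod_{j\le4}(1-x/j).$$
For $x<0$ this is at least $\max\{x^{-2},x^2/24\}$, and at $x=-1$ it equals $5$.

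For $T>1$ let $B_T=[-T,-1/T]^2\times[-T,T]^{d-2}$. At the interior point $(-1,-1,0,\dots,0)$ we have $H_\epsilon=5$. By compactness,
$$\lim_{\epsilon\to0}\min_{\partial B_T}H_\epsilon=\min_{\partial B_T\cap\{xy=1\}}H_1\ge\min\{T,T^2/24\}.$$
Also $H_\epsilon\ge\min_{B_T}H_1>0$ on $B_T$ for $\epsilon\le1$.

Fix $T$ with $c_*\min\{T,T^2/24\}>5C_*$, and then take $\epsilon$ small. By (9), the box $B=\Lambda B_T$ satisfies both inequalities of the theorem. The $\mathbf a(\mu_j)$ are independent, so $F$ depends continuously on the means, uniformly on $B$. The inequalities therefore hold on an open set of configurations. ∎

### A.5 Proof of Theorem 2.5

Rescale so that $h=1$.

**Step 1 (The simplex).** Identify $\mathbb R^{k-1}$ with $\mathbf 1^\perp\subset\mathbb R^k$, and let $\Pi$ be the projection onto it. Take $\mu_j$ to be the $j$-th column of $r\Pi$, so that $\langle\mu_j,x\rangle=rx_j$ and
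$$G=e^{-r^2/k}\big((e^{r^2}-1)I+\mathbf 1\mathbf 1^{\mathrm T}\big).$$
Put $u_j=e^{rx_j}$, $\bar u=k^{-1}\sum_ju_j$ and $\beta^{-1}=(e^{r^2}-1)^{-1}+k^{-1}$. Inverting $G$ gives
$$s(x)=\frac{e^{r^2/k-|x|^2}}{e^{r^2}-1}\,D(x),\qquad D=|\Pi u|^2+\beta\bar u^2 .$$
With $\vartheta=1-(1-\beta/k)\bar u$, we have
$$\frac{\partial_jD}{2r}=u_j(u_j-1+\vartheta)=\vartheta+(1+\vartheta)\big(rx_j+\Psi(rx_j)\big)+(u_j-1)^2 .$$
Therefore
$$\nabla F(x)=\frac{2r^2e^{r^2/k-|x|^2}}{e^{r^2}-1}\,\big(\alpha_0(x)\,x-g_0(x)\big),\tag{10}$$
where
$$\alpha_0=\frac D{r^2}-1-\vartheta,\qquad g_0=\frac1r\,\Pi\Big[(1+\vartheta)\Psi(rx_j)+(u_j-1)^2\Big]_{j\le k}.$$
Since $g_0(x)=O(|x|^2)$, the origin is critical, and its Hessian is a positive multiple of $\alpha_0(0)I$. Here
$$\alpha_0(0)=\beta\Big(\frac1{r^2}-\frac1{e^{r^2}-1}-\frac2k\Big),$$
which proves criterion (4).

The function $a\mapsto a^{-1}-(e^a-1)^{-1}$ has derivative $(2\sinh(a/2))^{-2}-a^{-2}<0$. At $a=(k-1/k)/2$ it is at least $2/k+2/k^3-O(e^{-k/2})$. This proves (a).

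**Step 2 (No critical points near a mean).** For (b), let $k$ be large and $\Delta^2\ge k$, and put $\eta=e^{-k/4}$. Then $k\Delta^2e^{-\Delta^2/2}\le\eta$, so $\|K-I\|\le\eta$.

In this step, place the origin at a mean, say $\mu_1$. The Schur complement formula gives
$$s(x)=e^{-|x|^2}(1+\chi^{\mathrm T}Q\chi),\qquad\chi_j=e^{-|\mu_j|^2/2}(e^{\langle\mu_j,x\rangle}-1)\quad(j\ge2),$$
where $Q$ is a principal submatrix of $K^{-1}$. In particular $0\preceq Q\preceq2I$.

For $0<|x|\le\Delta/3$, both $|\chi_j|$ and $|\langle x,\nabla\chi_j\rangle|$ are at most $|x||\mu_j|e^{-|\mu_j|^2/6}\le|x|\Delta e^{-\Delta^2/6}$. Hence
$$\langle x,\nabla\log s(x)\rangle\le-2|x|^2\big(1-2k\Delta^2e^{-\Delta^2/3}\big)<0 .$$
So a critical point that is not a mean is farther than $\Delta/3$ from every mean.

**Step 3 (A second-moment bound).** Suppose $F$ is not benign. Place the origin at a critical point that is not a mean and has $\nabla^2F(0)\succeq0$. Put $\kappa=\kappa(0)$ and $\omega_j=\kappa_j^2/|\kappa|^2$. For a unit vector $v$ let $Z=\operatorname{diag}(\langle\mu_j,v\rangle)$. In commutator notation, (5) becomes
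$$\tfrac12\partial_v^2s(0)=\kappa^{\mathrm T}\Big(2ZK^{-1}Z+\tfrac12[Z,[Z,K^{-1}]]-K^{-1}\Big)\kappa\le0 .$$
The entries of $[Z,K]$ and $[Z,[Z,K]]$ are at most $\Delta^2e^{-\Delta^2/2}$ in modulus, so both matrices have norm at most $\eta$. Applying $[Z,K^{-1}]=-K^{-1}[Z,K]K^{-1}$ twice gives $\|[Z,[Z,K^{-1}]]\|=O(\eta)$. Consequently
$$\sum_j\omega_j\langle\mu_j,v\rangle^2\le\tfrac12+O(\eta).\tag{11}$$

**Step 4 (Conclusion).** Let $\mu_1$ be a nearest mean, so that $\omega_1=\max_j\omega_j$. Put $E=\sum_j\omega_j|\mu_j|^2$. By (2), the means span at most $k-1$ dimensions. Summing (11) over an orthonormal basis of their span gives the last inequality in
$$\Delta^2(1-\omega_1)\le\sum_{i,j}\omega_i\omega_j|\mu_i-\mu_j|^2\le2E\le k-1+O(k\eta).\tag{12}$$
Taking $v=\mu_1/|\mu_1|$ in (11) gives $\omega_1|\mu_1|^2\le\frac12+O(\eta)$. By Step 2, $\omega_1\Delta^2\le5$, so (12) gives $2E\ge\Delta^2-5$. Moreover,
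$$E-|\mu_1|^2=\sum_j\omega_j\log(\omega_1/\omega_j)\le\log k .$$
Thus $|\mu_1|^2\ge\Delta^2/2-O(\log k)$, which improves the bound to $\omega_1\Delta^2\le1+O(k^{-1}\log k)$. Now (12) yields $\Delta^2\le k+O(k^{-1}\log k)$. This proves (b). ∎

### A.6 Proof of Proposition 3.1

Multiply all points by $h$. The frequencies and translations become standard Gaussian, the components have covariance $h^2I_d$, and $\Theta$ has radius $R$.

**Step 1 (Finitely many frequencies).** Let $\phi_L(z)=L^{-1}\sum_le^{\iota\langle t_l,z\rangle}$, and let $\alpha$ be a multi-index of order at most two. The $l$-th summand of $\partial^\alpha\phi_L$ is a $|t_l^\alpha|$-Lipschitz function of $\langle t_l,z\rangle$. Subtract its value at $z=0$, symmetrize, and apply Lemma B.2 to the real and imaginary parts. This gives
$$\mathbb E\sup_{|z|\le2R}\big|\partial^\alpha\big(\phi_L(z)-e^{-|z|^2/2}\big)\big|\le\frac C{\sqrt L}\Big(1+R\big(\mathbb E\,|t_1^\alpha|^2|t_1|^2\big)^{1/2}\Big)\le CR\sqrt{d/L}.$$

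The population objective of the finite design is $F_L=1-\kappa_L^*K_L^{-1}\kappa_L$, where $\kappa_L$ and $K_L$ have entries $\phi_L(x-\mu_i)$ and $\phi_L(\mu_j-\mu_i)$. Suppose the suprema above are at most $\epsilon\le\sigma_K/(2k)$. Then $K_L\succeq\frac12\sigma_KI$. Comparison with (1) shows that all partial derivatives of $F_L-F$ of order at most two are bounded on $\Theta$ by $Ck^2\epsilon/\sigma_K^2$.

**Step 2 (Finitely many samples).** Let $\hat Y=(\hat y_n(t_l+v_m))_{l,m}/\sqrt{L(M+1)}$, and let $Y$ be its expectation over the data. Then $Y=\mathcal A\operatorname{diag}(w)\mathcal B^{\mathrm T}$, where $\mathcal A^*\mathcal A=K_L$ and $\mathcal B^*\mathcal B$ is the analogous Gram matrix for the translations. Step 1 applies to the latter, with an additional entrywise error $O(1/M)$ from $v_0$. When both Gram matrices dominate $\frac12\sigma_KI$, we have $\sigma_k(Y)\ge w_{\min}\sigma_K/2$.

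The variance of $\hat y_n(t)$ is at most $e^{h^2|t|^2}/n$, so
$$\mathbb E\|\hat Y-Y\|^2\le(1-4h^2)^{-d/2}/n\le e^4/n .$$
Let $P$ and $\hat P$ project onto the leading $k$-dimensional left singular subspaces of $Y$ and $\hat Y$. Then
$$\|\hat P-P\|=\|(I-\hat P)P\|\le\frac{\|(I-\hat P)Y\|}{\sigma_k(Y)}\le\frac{2\|\hat Y-Y\|}{\sigma_k(Y)}.$$
Finally, $\hat F-F_L=L^{-1}\mathbf a_L^*(P-\hat P)\mathbf a_L$. Its derivatives of order at most two have norm at most $4\|\hat P-P\|\,L^{-1}\sum_l(1+|t_l|^4)$.

Markov's inequality and a union bound over these $O(d^2)$ estimates give the stated polynomial requirement. ∎

### A.7 Proof of Theorem 3.2

Exponential polynomials with distinct exponents are linearly independent, so $\partial_v\mathbf a(\mu_j)\notin U_1$ for $v\ne0$. Hence $\nabla^2F(\mu_j)\succ0$. Choose arbitrarily small disjoint closed balls around the means on which $\nabla^2F\succ0$.

On the rest of $\Theta$, the continuous function $\max\{|\nabla F|,-\lambda_{\min}(\nabla^2F)\}$ is bounded away from zero, because $F$ is benign. By Proposition 3.1, with probability tending to one the same holds for $\hat F$. On the same event, $\hat F$ has positive definite Hessian on each ball and is smaller at its center than on its boundary. Each ball then contains exactly one critical point, which is a local minimizer. ∎

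### A.8 Proof of Theorem 3.3

Multiply all points by $h$ and use the coordinates of A.5, Step 1. Then $r=h\Delta/\sqrt2\le1$. The step size becomes $h^2\gamma\le c$, and we again call it $\gamma$.

**Step 1 (The population gradient).** Let $|x|\le3$ and $k\ge5$. Jensen's inequality gives $\bar u\ge1$, so $\beta\bar u^2\ge\beta$ and $\vartheta\le\beta/k$. Also
$$|\Pi u|^2=\frac1{2k}\sum_{i,j}(u_i-u_j)^2\in\big[e^{-6}r^2|x|^2,\ e^6r^2|x|^2\big].$$
Hence $\alpha_0(x)\ge\alpha_0(0)+e^{-6}|x|^2$. Since $r^2/2\le\beta\le2r^2$ and $1-(e-1)^{-1}>2/5$, the value $\alpha_0(0)$ is at least a constant multiple of $r^2$.

The quantities $\alpha_0$ and $|\vartheta|$ are bounded above, and the prefactor in (10) lies between two positive constants. The $j$-th bracketed entry of $g_0$ is $O(r^2x_j^2)$. So there are absolute constants $0<c_1\le C_1$ such that $\nabla F(x)=\alpha x-g$ with
$$c_1(r+|x|)^2\le\alpha\le C_1,\qquad\|g\|_\infty\le C_1r\|x\|_\infty^2,\qquad|g|\le C_1r\|x\|_\infty|x| .$$

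Put $\epsilon=c_1/(4C_1)$ and
$$\Omega=\{x\in\mathbf 1^\perp:\ |x|\le3,\ \|x\|_\infty\le\epsilon(|x|+r)\}.$$
On $\Omega$ these bounds give $\|g\|_\infty\le\alpha\epsilon r/4$ and $|g|\le\alpha\min\{r,|x|\}/4$.

**Step 2 (Invariance and contraction).** Let $\varrho=h/d\le r$. We have $\sigma_K=1-e^{-r^2}\ge r^2/2$ and $r\ge1/(2d)$. So Proposition 3.1 shows that, with probability at least $1-1/(2d)$,
$$|\nabla\hat F(x)-\nabla F(x)|\le c_1\epsilon r^2\varrho/4\le\alpha\epsilon\varrho/4\qquad\text{for all }|x|\le3 .$$
Work on this event, and take $c\le1/C_1$. A gradient step from $x\in\Omega$ has the form $x^+=(1-a)x+a\,e$, where $a=\gamma\alpha\in[\gamma c_1r^2,1]$ and
$$\|e\|_\infty\le\epsilon r/2,\qquad|e|\le\min\{r/2,\ (|x|+\varrho)/4\}.$$
It follows that
$$\|x^+\|_\infty\le\epsilon\big((1-a)|x|-ar/2+r\big)\le\epsilon(|x^+|+r),$$
$$|x^+|-\varrho/3\le(1-3a/4)\,(|x|-\varrho/3).$$
Thus $\Omega$ is invariant. Every trajectory in $\Omega$ has all its limit points within $\varrho/3$ of the origin, which is $1/(3d)$ in the original units.

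**Step 3 (All observations lie in $\Omega$).** A rescaled observation is $x=\mu_j+h\Pi z$ with $z\sim\mathcal N(0,I_k)$. By Gaussian and chi-square tail bounds, there is an absolute $c_2>0$ such that, for large $d$, with probability at least $1-e^{-c_2d}$,
$$\sqrt d/2\le|\Pi z|\le2\sqrt d,\qquad\|\Pi z\|_\infty\le\epsilon\sqrt d/4 .$$
Take $c\le\min\{\epsilon/4,c_2/2\}$, so that $|\mu_j|\le r\le h\epsilon\sqrt d/4$. On this event $|x|\le3$ and
$$\|x\|_\infty\le h\epsilon\sqrt d/2\le\epsilon h|\Pi z|\le\epsilon(|x|+r).$$
Hence all $n\le e^{cd}$ observations lie in $\Omega$ with probability at least $1-e^{-c_2d/2}\ge1-1/(2d)$.

The estimate of Step 2 is uniform in $x$, so the dependence of $\hat F$ on the observations does not matter. A union bound completes the proof. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Descartes' rule for exponential sums, and Sylvester's rule [17])**.**

*(i) A nonzero real exponential sum with at most $r$ terms has at most $r-1$ real zeros, counted with multiplicity.*

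*(ii) Let $2\le r\le m+1$, let $\ell_1,\dots,\ell_r$ be pairwise nonproportional real linear forms in two variables, and let all $c_j\in\mathbb R$ be nonzero. Then $\sum_jc_j\ell_j^m$ is nonzero and has at most $r$ real linear factors, counted with multiplicity.*

*Proof.* For (i), divide by one exponential, differentiate, and use Rolle's theorem and induction.

For (ii), the form is nonzero by the Vandermonde determinant. If $r=2$, use $\ell_1,\ell_2$ as coordinates. If $r>2$, differentiate in the direction annihilated by $\ell_r$. The result has the same type with parameters $(r-1,m-1)$, and by Rolle's theorem it has at most one real linear factor fewer. ∎

**Lemma B.2** ([16, Theorem 4.12])**.** *Let $\psi_1,\dots,\psi_L:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\psi_l(0)=0$. Let $\varepsilon_l$ be independent uniform signs, and let $\mathcal T\subset\mathbb R^L$ be bounded. Then*
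$$\mathbb E\sup_{y\in\mathcal T}\Big|\sum_l\varepsilon_l\psi_l(y_l)\Big|\le2\,\mathbb E\sup_{y\in\mathcal T}\Big|\sum_l\varepsilon_ly_l\Big| .$$
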